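# Arm-Wise Hybrid Regret Bounds for Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid regret bounds for combinatorial semi-bandits take the best of several guarantees, but each guarantee asks the whole environment to be easy in the same way. We show that each base arm may be easy in its own way. On every action set and every fixed loss sequence, our algorithm has regret $\tilde O(\sum_{i=1}^d\sqrt{\min\{Q_i,V_i,T_i\}}+d)$. Here $Q_i$ and $V_i$ are the quadratic variation and path-length of arm $i$, and $T_i$ measures how long the cumulative losses take to settle whether $i$ should be used. The algorithm also has best-of-three-worlds and first-order guarantees. We then consider environments in which $k$ unknown arms are adversarial and the rest are stochastic. For actions of size at most $m$ and almost every mean vector, the regret is $\tilde O(m\sqrt{kT})$ plus a term polylogarithmic in $T$. The leading term does not depend on the number of arms, and it is tight up to logarithmic factors.

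## 1 Introduction

In *combinatorial semi-bandits*, a player repeatedly selects a feasible set of at most $m$ out of $d$ base arms. The player observes the losses of the selected arms and pays their sum. The worst-case regret over $T$ rounds is of order $\sqrt{dmT}$ [2].

Two kinds of guarantees improve on this rate. *Best-of-three-worlds* algorithms achieve $O(\frac{dm\log T}{\Delta})$ regret for i.i.d. losses with suboptimality gap $\Delta$, and they tolerate a total corruption $C$ [22, 11]. *Data-dependent* bounds replace the horizon by a difficulty indicator, such as the optimal loss $L^*$, the quadratic variation $Q_2$, or the path-length $V_1$ [19]. Ito [11] obtained both kinds with a single *hybrid* algorithm.

Each of these guarantees describes the environment as a whole. In a routing problem, however, some links may be noisy but stationary, others may drift slowly, and a few may be under attack. One noisy link makes $Q_2$ and $V_1$ linear in $T$, and one drifting link makes $C$ linear in $T$. All the guarantees above can then be of order $\sqrt T$, although each link is easy. This leads to our question: *can the minimum in a hybrid bound be taken separately for each base arm?*

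For quadratic variation and path-length, this already follows from Theorem 1 and Lemma 3 of [11]. The obstacle is the logarithmic bound. Its self-bounding proof uses a lower bound on the *total* regret. Once some arms are non-stochastic, the total regret can be negative and linear in $T$, so it no longer controls how often the stochastic arms are misused.

### 1.1 Contributions of this work

We answer the question affirmatively for every action set, up to logarithmic factors. Table 1 summarizes the results.

Theorem 2 gives the arm-wise bound. It replaces the stochastic assumption by one more difficulty indicator, the *settling time* $T_i$, which is defined for every loss sequence. The optimal action need not be unique or well separated. The same algorithm retains the bounds of [11] shown in the table (Corollary 1).

Theorem 3 concerns the *partly adversarial regime*, in which $k$ unknown arms may be corrupted without limit. The coefficient of $\sqrt{T\log T}$ is $O(\sqrt{kD\min\{kD,m\}})$, where $D\le 2m$ is the largest Hamming length of an edge of the action polytope. Theorem 4 shows that the resulting factor $m\sqrt k$ is unavoidable. It also shows that, for one adversarial arm, $D$ is the correct factor on *every* size-invariant action set.

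**Table 1:** Regret bounds, omitting additive terms polynomial in $d$ and $\log T$. "Part." is the partly adversarial regime with $C=0$, and $\delta$ is its gap (Section 5.1).

| Reference | Regime | Regret bound |
|---|---|---|
| [2, 22] | Adv., hence Part. | $O(\sqrt{dmT})$ |
| [11], Corollary 1 | Adv. | $O(\sqrt{d\min\{L^*,Q_2,V_1\}\log T})$ |
| [11], Corollary 1 | Sto. with corruption | $O\big(\frac{dm\log T}{\Delta}+\sqrt{\frac{Cdm^2\log T}{\Delta}}\big)$ |
| **Theorem 2** | Adv. | $\tilde O(\sum_i\sqrt{\min\{Q_i,V_i,T_i\}})$ |
| **Theorem 3** | Part. | $O(m\sqrt{kT\log T}+\frac d\delta\log^{7/2}T)$ |
| **Theorem 3** | Part., matroids | $O(\sqrt{k\min\{k,m\}T\log T}+\frac d\delta\log^{7/2}T)$ |
| **Theorem 4** | Part. | $\Omega(m\sqrt{kT})$ |

The main tool is a regret bound with a negative term that charges each played action for its cumulative suboptimality (Theorem 1). This term plays the role of the self-bounding constraint but needs no stochastic assumption. A geometric inequality (Lemma 1) divides it among the arms.

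**Remark 1.** The table shows Theorems 2 and 3 for oblivious environments. A second tuning covers adaptive environments at the cost of a factor $O(\log^{3/2}T)$. We do not claim that the logarithmic exponents are optimal. When $d-m\ll m$, the refined stochastic bounds in [11, Corollary 2] can be smaller than ours by a factor of up to $O(\sqrt{\log T})$.

## 2 Problem settings

### 2.1 Combinatorial semi-bandits

The player knows $\mathcal A\subseteq\{0,1\}^d$ and $T\ge\max\{d,3\}$. Let $m=\max_{a\in\mathcal A}\|a\|_1$, $\mathcal X=\mathrm{conv}(\mathcal A)$ and $\gamma=\log T$. We assume that no coordinate is constant on $\mathcal A$, since such coordinates can be deleted.

In round $t$, the environment fixes $\ell_t\in[0,1]^d$, possibly depending on the past. The player then draws $a_t\in\mathcal A$ and observes $\ell_{ti}$ whenever $a_{ti}=1$. The regret is
$$R_T=\max_{a^*\in\mathcal A}\mathbf E\Big[\sum_{t=1}^T\ell_t^\top(a_t-a^*)\Big].$$
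We write $\mathbf E_t$ for the expectation given $\ell_t$ and the first $t-1$ rounds. The environment is *oblivious* if the loss sequence is independent of the player's randomization.

Let $D$ be the maximum of $\|a-b\|_1$ over the edges $[a,b]$ of $\mathcal X$. We always have $D\le2m$, and $D=2$ for the bases of a matroid [16]. We call $\mathcal A$ *size-invariant* if all its actions have size $m$.

### 2.2 Difficulty indicators

Let $L_t=\sum_{s\le t}\ell_s$ and $\bar\ell_t=L_t/t$. Define
$$Q_i(\tau)=\sum_{t\le\tau}(\ell_{ti}-\bar\ell_{\tau i})^2,\qquad V_i(\tau)=\sum_{t<\tau}|\ell_{t+1,i}-\ell_{ti}|.$$
The indicators of arm $i$ are $Q_i=Q_i(T)$ and $V_i=V_i(T)$. As in [11], the symbols $Q_2$ and $V_1$ are reserved for the totals $\mathbf E\sum_iQ_i$ and $\mathbf E\sum_iV_i$. We also set $L^*=\min_a\mathbf E[L_T^\top a]$.

An action is *optimal for* $w\in\mathbb R^d$ if it minimizes $w^\top a$ over $\mathcal A$. The *margin* of arm $i$ is
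$$G_i(w)=\sup\{g\ge0:\text{ all actions optimal for some }w'\text{ with }\|w'-w\|_\infty<g\text{ agree in coordinate }i\}.$$
For multi-armed bandits, $G_i(w)=\frac12|w_i-\min_{j\ne i}w_j|$. The *settling time* of arm $i$ is
$$T_i=\min\{n\in[T]:\ G_i(\bar\ell_t)\ge n^{-1/2}\text{ for all }n<t\le T\}.$$

**Lemma 1.** *Let $b$ be optimal for $w$.*

1. *Every $a\in\mathcal A$ satisfies $\sum_iG_i(w)|a_i-b_i|\le w^\top(a-b)$.*
2. *$G_i$ is 1-Lipschitz in $\|\cdot\|_\infty$, and $G_i(w)\le\|w\|_\infty$.*
3. *If $w^\top(a-b)\ge\Delta$ for all $a\ne b$, then $G_i(w)\ge\Delta/D$ for all $i$.*

All proofs are in the Appendix. For i.i.d. losses with mean $\mu$, part 2 and Hoeffding's inequality give $T_i=O(\gamma/G_i(\mu)^2)$ with high probability. Thus $\sqrt{T_i}$ extends the inverse gap to arbitrary sequences.

### 2.3 Assumptions regarding environments

**Adversarial regime.** The losses are unrestricted.

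**Partly adversarial regime.** There is a set $K$ of $k$ arms whose losses are unrestricted. In each round, a vector $\ell'_t\in[0,1]^{[d]\setminus K}$ is drawn, independently of the past, from a fixed distribution with mean $\mu$. Its coordinates may be correlated. The actual losses satisfy $\sum_t\max_{i\notin K}|\ell_{ti}-\ell'_{ti}|\le C$. The player knows none of $K$, $k$, $\mu$ and $C$.

**Stochastic regime with corruption.** This is the case $K=\emptyset$. Here we assume that $\mu$ has a unique optimal action, with gap $\Delta>0$ to the second best.

## 3 Related work

Simultaneous stochastic and adversarial guarantees originate with Bubeck and Slivkins [5]. The self-bounding approach was developed in [19, 23] and applied to semi-bandits in [22]. The closest work is Ito [11], whose estimator and arm-wise learning rates we adopt. Later semi-bandit results add variance dependence [18], an efficient algorithm for matroids [6], and protection of a baseline [10]. For multi-armed bandits, Zhang obtained squared path-length bounds [20] and optimal first-order bounds with a stochastic guarantee [21]. To our knowledge, the gap-dependent bounds in this line of work do not cover unlimited corruption of a subset of arms.

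Seldin and Slivkins [17] and Pogodin and Lattimore [14] proved polylogarithmic bounds for adversarial multi-armed bandits in which the best arm's cumulative loss separates from the others. Settling times localize that condition to individual arms of a combinatorial problem. Under full information, Bilodeau et al. [4] adapt to the number of experts that an adversary can make optimal. Theorem 3 addresses a related question under semi-bandit feedback. Our margin is similar in spirit to the normalized gaps of Gabillon et al. [8].

Negative regret terms proportional to the largest inverse sampling probability appear in Agarwal et al. [1], and in the form of a bias in Foster et al. [7]. Lee et al. [13] use such terms to cancel estimation errors. We use this device too. We also let the bias decay slowly, which produces a negative term evaluated at the *player's* action. The underlying idea, that accepting more regret against some actions buys less regret against others, was studied by Lattimore [12].

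## 4 Arm-wise hybrid bounds

### 4.1 Preliminary: existing techniques

The algorithm computes $x_t\in\mathcal X\cap(0,1)^d$ and draws $a_t$ with mean $x_t$ by convex decomposition. Following [15, 19, 11], it centers its unbiased loss estimator at a predictor $p_t$. With $r_t=\ell_t-p_t$, set
$$\hat\ell_{ti}=p_{ti}+\frac{a_{ti}r_{ti}}{x_{ti}},\qquad p_{1i}=\frac12,\qquad p_{t+1,i}=p_{ti}+\frac{a_{ti}r_{ti}}2,\tag{1}$$
and let $\hat L_t=\sum_{s\le t}\hat\ell_s$. The regularization weights are
$$\beta_{ti}=\sqrt{4+\frac1\gamma\sum_{s<t}\alpha_{si}},\qquad\text{where }\ \alpha_{ti}=a_{ti}(1-x_{ti})r_{ti}^2.\tag{2}$$
For any $b\in\mathcal A$ determined before $a_t$ is drawn,
$$\mathbf E_t[\alpha_{ti}]\le x_{ti}(1-x_{ti})\le\mathbf E_t|a_{ti}-b_i|.\tag{3}$$

The following tracking bound is known up to constants [9], [11, Lemma 3].

**Lemma 2.** *For all $i$ and $\tau\le T$,*
$$\sum_{t\le\tau}\alpha_{ti}\le1+8\min\Big\{Q_i(\tau),\ V_i(\tau),\ \sum_{t\le\tau}a_{ti}\ell_{ti}\Big\}.$$

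### 4.2 Proposed algorithm

Each arm $i$ has two *sides*, $i+$ and $i-$, with $y_{i+}(x)=x_i$ and $y_{i-}(x)=1-x_i$. The index $j$ ranges over the $2d$ sides, and $\beta_{tj}$ is the weight of the corresponding arm.

Let $\Lambda=42\gamma^{3/2}$ and choose $\kappa\in\{1,\Lambda\}$. The coefficients
$$c_t=\kappa\Big(2-\frac{\log(t+1)}{\log(T+2)}\Big)$$
decrease from $c_0=2\kappa$ to $c_{T+1}=\kappa$. The algorithm stores numbers $U_{tj}$, with $U_{0j}=1$, and the sum of vectors $\nu_s$ defined below. It chooses $x_t$ to minimize over $\mathcal X$ the function
$$F_t(x)=\Big(\hat L_{t-1}+p_t-c_t\sum_{s<t}\nu_s\Big)^{\!\top}x+\sum_j\int_{y_j(x)}^1\Big(\frac{\beta_{tj}}z+c_t\max\Big\{U_{t-1,j},\frac{\beta_{tj}}z\Big\}\Big)\,dz.\tag{4}$$
This function is strictly convex and continuously differentiable on $(0,1)^d$, and it diverges at the boundary of the cube. Hence $x_t$ exists and lies in $(0,1)^d$. The algorithm then sets
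$$u_{tj}=\frac{\beta_{tj}}{y_j(x_t)},\qquad U_{tj}=\max\{U_{t-1,j},u_{tj}\},\qquad\nu_t=\frac{\nabla F_t(x_t)}{c_t}.\tag{5}$$

> **Algorithm 1** Arm-wise hybrid algorithm
>
> **Require:** $\mathcal A$, $T$, $\kappa\in\{1,\Lambda\}$. For $t=1,\dots,T$:
>
> 1. Compute the minimizer $x_t$ of (4) over $\mathcal X$.
> 2. Compute $u_t$, $U_t$ and $\nu_t$ by (5).
> 3. Play $a_t\in\mathcal A$ with mean $x_t$, and observe the selected losses.
> 4. Compute $\hat\ell_t$, $p_{t+1}$ and $\beta_{t+1}$ by (1) and (2).

If $c_t$ were zero, (4) would be optimistic follow-the-regularized-leader with a two-sided log-barrier. To explain the other terms, put $u_{0j}=1$ and define the affine functions
$$P_t(x)=\sum_ju_{tj}y_j(x),\qquad S_t(x)=\sum_jU_{tj}y_j(x)+\sum_{s\le t}\nu_s^\top(x-x_s),\qquad W_t=P_t+c_tS_t.$$
First-order optimality gives $\nu_s^\top(x-x_s)\ge0$ on $\mathcal X$. Therefore, for $x\in\mathcal X$, the value $S_t(x)$ is nondecreasing in $t$, and
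$$S_t(x)\ge\sum_jU_{tj}y_j(x)\ge d,\qquad\kappa S_t(x)\le W_t(x)\le3\kappa S_t(x).\tag{6}$$
The definition of $\nu_t$ is equivalent to
$$\nabla W_t=\hat L_{t-1}+p_t\qquad(t\ge1).\tag{7}$$
Thus $3\kappa S_t(a)$ bounds how far $a$ has ever fallen behind in the estimated losses. The decay of $c_t$ turns this record into a negative regret term.

### 4.3 Regret analysis

For the analysis, we apply (4) and (5) once more at $t=T+1$, with $p_{T+1}$ replaced by $0$.

**Lemma 3.** *On every realization and for every $x\in\mathcal X$,*
$$\sum_{t=1}^T\hat\ell_t^\top(x_t-x)+\kappa S_{T+1}(x)+\frac\kappa{4\gamma}\sum_{t=1}^T\frac{S_t(x_t)}t\le Z,$$
*where $Z=4\kappa\sum_j\beta_{T+1,j}(\gamma+\log U_{T+1,j})$.*

The next lemma bounds $Z$ and shows that $S_t$ also controls the estimation error.

**Lemma 4.** *We have $\mathbf E[Z]=O(\kappa\gamma\,\mathbf E\sum_i\beta_{T+1,i})$. Moreover, on an event $\mathcal E$ of probability $1-O(T^{-4})$,*
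$$|(\hat L_t-L_t)^\top x|\le\Lambda S_t(x)\qquad\text{for all }t\le T,\ x\in\mathcal X.$$

Define the largest past deficit of an action by $M_t(a)=\max_{s\le t}\max_{b\in\mathcal A}L_s^\top(a-b)$. We use the following condition.

**(A)** Either $\kappa=1$ and the environment is oblivious, or $\kappa=\Lambda$.

**Theorem 1.** *Let $B=\sum_i\mathbf E\sqrt{\gamma\sum_t\alpha_{ti}}+d\gamma$. There is a universal constant $C_0$ such that Algorithm 1 satisfies $R_T\le C_0\kappa B$ in every environment. Under (A), it satisfies*
$$R_T\le C_0\kappa B-\frac{\kappa}{20\Lambda\gamma}\sum_{t=1}^T\frac{\mathbf E[M_t(a_t)]}t.\tag{8}$$

The first assertion gives the familiar hybrid guarantees, including against adaptive environments.

**Corollary 1.** *With $\kappa=1$, we have $R_T=O(\sqrt{d\gamma\min\{L^*,Q_2,V_1\}}+d\gamma)$. In the stochastic regime with corruption,*
$$R_T=O(H+\sqrt{CmH}),\qquad\text{where }\ H=\sum_i\frac{\gamma}{G_i(\mu)}\le\frac{dD\gamma}{\Delta}.$$

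By Lemma 1, the negative term in (8) pays for the rounds in which an arm has a large margin, whatever happens to the other arms.

**Lemma 5.** *Assume (A). Fix $\delta_1,\dots,\delta_d\in(0,\infty]$ and integers $s(t)\in[t/2,t]$. Let $\mathcal C_i=\{t\in[T]:G_i(\bar\ell_{s(t)})<\delta_i\}$. Then*
$$R_T=O\Bigg(\kappa\sum_{i=1}^d\Bigg(\mathbf E\sqrt{\gamma\sum_{t\in\mathcal C_i}\alpha_{ti}}+\frac{\gamma^{7/2}}{\delta_i}+\gamma\Bigg)\Bigg).$$

**Theorem 2 (Arm-wise hybrid bound).** *Assume (A) and fix $\delta_1,\dots,\delta_d\in(0,\infty]$. Let $\tau_i$ be the last round with $G_i(\bar\ell_t)<\delta_i$, or $0$ if there is none. Then*
$$R_T=O\Bigg(\kappa\sum_{i=1}^d\Big(\mathbf E\sqrt{\gamma\min\{Q_i(\tau_i),V_i(\tau_i)\}}+\frac{\gamma^{7/2}}{\delta_i}+\gamma\Big)\Bigg).\tag{9}$$
*In particular, with $\kappa=1$ and any fixed loss sequence,*
$$R_T=O\Bigg(\sum_{i=1}^d\min\Big\{\sqrt{\gamma Q_i},\ \sqrt{\gamma V_i},\ \gamma^{7/2}\sqrt{T_i}\Big\}+d\gamma\Bigg).\tag{10}$$

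The thresholds $\delta_i$ appear only in the analysis. By (9), an arm pays only for the variation that occurs before it settles.

**Remark 2.** Consider a multi-armed bandit with $d\ge3$ in which two arms follow arbitrary fixed monotone sequences in $[1/8,1/4]$ and the others are fair coins. The indicators $L^*$, $Q_2$ and $V_1$ are all $\Omega(T)$, and the two good arms may drift, cross or tie. Take $\delta_i=\infty$ for those two arms and $\delta_i=1/16$ for the coins. Each coin has $\mathbf E[\tau_i]=O(1)$ by Hoeffding's inequality, so (9) with $\kappa=1$ gives $R_T=O(d\log^{7/2}T)$.

## 5 Partly adversarial environments

### 5.1 Gap parameter

An adversary controlling $K$ can create ties that involve stochastic arms, and it can involve different arms at different times. We therefore count how many arms can have a small margin *at the same time*. Let
$$\mathcal W=\{w\in[0,1]^d:\ w_i=\mu_i\text{ for all }i\notin K\}.$$
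Define $\delta(\mu)$ as the minimum, over $w\in\mathcal W$, of the $(kD+1)$-th smallest of $G_1(w),\dots,G_d(w)$. If $kD\ge d$, set $\delta(\mu)=1$. By Lemma 1, $\delta(\mu)\le1$, and $\delta(\mu)\ge\Delta/D$ when $k=0$.

**Lemma 6.** *For every $\mathcal A$ and $K$, we have $\delta(\mu)>0$ for all $\mu$ outside a finite union of proper linear subspaces. For matroids with at least two arms outside $K$,*
$$\delta(\mu)\ge\tfrac12\min\{|\mu_i-\mu_j|:\ i,j\notin K,\ i\ne j\}.$$

For general action sets, this lemma gives no quantitative lower bound on $\delta(\mu)$. The gap does not depend on $T$, however.

### 5.2 Regret upper bound

**Theorem 3.** *Assume (A). In the partly adversarial regime with $\delta=\delta(\mu)>0$,*
$$R_T=O\Bigg(\kappa\Bigg(\sqrt{kD\min\{kD,m\}\,T\gamma}+\frac{d\gamma^{7/2}}\delta+\sqrt{\frac{Cdm\gamma}\delta}\Bigg)\Bigg).$$

The entries in Table 1 follow from $D\le2m$ and, for matroids, $D=2$. The proof evaluates margins only at powers of two. This is possible because (8) contains past deficits, and it keeps the set of unsettled arms fixed between consecutive powers of two.

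### 5.3 Regret lower bounds

Theorem 3 allows a null set of exceptional means, so a matching lower bound should hold on a set of positive measure. Fix any algorithm, which may depend on $T$. Let $R_T^{\sup}(\mu)$ be its worst regret over oblivious partly adversarial environments with the given $K$, mean $\mu$, and $C=0$.

**Theorem 4.** *In each case below, $\limsup_{T\to\infty}R_T^{\sup}(\mu)/\sqrt T\ge\theta$ on a set of means of positive Lebesgue measure.*

1. *$\mathcal A$ is any size-invariant action set, $K$ is a suitable single arm, and $\theta=(D-1)/64\ge D/128$.*
2. *$\mathcal A$ consists of $k\ge2$ disjoint actions of size $m\ge2$, $K$ contains one arm of each, and $\theta=(m-1)\sqrt k/40$.*

Thus one adversarial arm, placed in the worst position, costs $\tilde\Theta(D\sqrt T)$ on every size-invariant action set. This is $\tilde\Theta(\sqrt T)$ on a matroid and $\tilde\Theta(m\sqrt T)$ on two disjoint paths.

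## A Appendix

### A.1 Proof of Lemma 1

For part 1, let $f(g)=\min_{a'\in\mathcal A}\{w^\top a'+g\|a'-a\|_1\}$ for $g\ge0$, and let $a^g$ attain the minimum. On $\mathcal A$ we have $\|a'-a\|_1=\|a\|_1+(\mathbf 1-2a)^\top a'$. Hence $a^g$ is optimal for $w+g(\mathbf 1-2a)$, which is at distance $g$ from $w$. It follows that $a^g_i=b_i$ whenever $G_i(w)>g$.

The function $f$ is continuous and piecewise linear. Outside finitely many points,
$$f'(g)=\|a^g-a\|_1\ge\sum_i|a_i-b_i|\,\mathbf 1[G_i(w)>g].$$
Since $f(0)=w^\top b$ and $f(g)\le w^\top a$, integrating over $g\ge0$ proves part 1.

The Lipschitz property follows from the triangle inequality. Every action is optimal for $w'=0$ and no coordinate is constant, so $G_i(w)\le\|w\|_\infty$.

Finally, if $\|w'-w\|_\infty<\Delta/D$, every vertex $a$ adjacent to $b$ has $w'^\top(a-b)>0$. Then $b$ is the only action optimal for $w'$, which proves part 3. ∎

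### A.2 Proof of Lemma 2

Omit the index $i$, and let $z_1,\dots,z_\tau\in[0,1]$. If $a_t=1$, then $p_{t+1}$ is the midpoint of $p_t$ and $\ell_t$, so
$$r_t^2=2(\ell_t-z_t)^2+2(p_t-z_t)^2-4(p_{t+1}-z_t)^2.$$
If $a_t=0$, then $p_{t+1}=p_t$. In both cases,
$$\alpha_t\le2a_t(\ell_t-z_t)^2+4(p_t-z_t)^2-4(p_{t+1}-z_t)^2.$$
The map $z\mapsto(p_t-z)^2$ is 2-Lipschitz on $[0,1]$, and $4(p_1-z_1)^2\le1$. Summation gives
$$\sum_{t\le\tau}\alpha_t\le1+2\sum_{t\le\tau}a_t(\ell_t-z_t)^2+8\sum_{t<\tau}|z_{t+1}-z_t|.$$
The choices $z_t=\bar\ell_\tau$, $z_t=\ell_t$ and $z_t=0$ give the three bounds. ∎

### A.3 Proof of Lemma 3

Let $e_t=\hat\ell_t-p_t$ and $e_0=0$. The function $W_0$ is the constant $(1+2\kappa)d$. By (7), $\nabla(W_t-W_{t-1})=e_{t-1}+p_t$ for $1\le t\le T+1$. Take the inner product with $x_t-x$, sum over $t$, and use $p_{T+1}=0$. This yields
$$\sum_{t=1}^T\hat\ell_t^\top(x_t-x)+W_{T+1}(x)=W_0+\sum_{t=1}^Te_t^\top(x_t-x_{t+1})+\sum_{t=1}^{T+1}(W_t-W_{t-1})(x_t).\tag{11}$$
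We split the increment as
$$W_t-W_{t-1}=-(c_{t-1}-c_t)S_t+c_{t-1}(S_t-S_{t-1})+(P_t-P_{t-1}).$$

*First part.* We have $c_{t-1}-c_t=\kappa\log(1+1/t)/\log(T+2)\ge\kappa/(4\gamma t)$. Since $S_t(x_t)\ge0$, this part contributes at most $-\frac\kappa{4\gamma}\sum_{t\le T}S_t(x_t)/t$.

*Second part.* The term $\nu_t^\top(x-x_t)$ vanishes at $x_t$. If $U_{tj}>U_{t-1,j}$, then $y_j(x_t)=\beta_{tj}/U_{tj}$. Hence
$$(S_t-S_{t-1})(x_t)=\sum_j\beta_{tj}\Big(1-\frac{U_{t-1,j}}{U_{tj}}\Big)\le\sum_j\beta_{T+1,j}\log\frac{U_{tj}}{U_{t-1,j}}.$$
This part contributes at most $2\kappa\sum_j\beta_{T+1,j}\log U_{T+1,j}$.

*Third part.* With $h(z)=z-1-\log z\ge0$,
$$(P_t-P_{t-1})(x_t)=\sum_j\beta_{tj}\log\frac{u_{tj}}{u_{t-1,j}}-\sum_j\beta_{tj}\,h\Big(\frac{u_{t-1,j}}{u_{tj}}\Big).$$
The weights are nondecreasing and $u_{tj}\ge1$. By summation by parts, the logarithmic terms total at most $\sum_j\beta_{T+1,j}\log U_{T+1,j}$.

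*Stability.* We use the $h$ terms to control $e_t^\top(x_t-x_{t+1})$. Fix $t\le T$ and $i$, and let $j$ be a side of $i$ with $y_j(x_t)\le1/2$. Put
$$q=\frac{\beta_{t+1,i}}{\beta_{ti}},\qquad z=\frac{u_{tj}}{u_{t+1,j}},\qquad\rho=\pm e_{ti}y_j(x_t),$$
where the sign is that of $j$. Then $y_j(x_{t+1})=qz\,y_j(x_t)$, so $e_{ti}(x_{ti}-x_{t+1,i})=\rho(1-qz)$. Also, $|\rho|=a_{ti}|r_{ti}|\min\{1,(1-x_{ti})/x_{ti}\}$, which gives $|\rho|\le1$ and $\rho^2\le2\alpha_{ti}$.

For $|\eta|\le1/2$,
$$\max_{z>0}\{\eta(1-z)-h(z)\}=\eta-\log(1+\eta)\le\eta^2.$$
Moreover, $q^2=1+\alpha_{ti}/(\gamma\beta_{ti}^2)\le5/4$ and $q-1\le\alpha_{ti}/(4\beta_{ti})$. Taking $\eta=\rho/\beta_{ti}$, we obtain
$$\begin{aligned}\rho(1-qz)-\beta_{t+1,i}h(z)&=\rho(1-q)+q\big(\rho(1-z)-\beta_{ti}h(z)\big)\\&\le\Big(\frac14+2q\Big)\frac{\alpha_{ti}}{\beta_{ti}}\le\frac{3\alpha_{ti}}{\beta_{t+1,i}}\le6\gamma(\beta_{t+1,i}-\beta_{ti}).\end{aligned}$$
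These terms total at most $3\gamma\sum_j\beta_{T+1,j}$.

Finally, $W_0\le\kappa\sum_j\beta_{T+1,j}$ and $W_{T+1}(x)\ge\kappa S_{T+1}(x)$. Substituting all the bounds into (11) proves the lemma. ∎

### A.4 Proof of Lemma 4

*Bound on $Z$.* Let $U^*=\max_jU_{T+1,j}$. Averaging $2d$ suitable actions gives $\bar x\in\mathcal X$ with $y_j(\bar x)\ge1/(2d)$ for all $j$. Hence $S_{T+1}(\bar x)\ge U^*/(2T)$. We also have $\hat\ell_t^\top x_t=p_t^\top x_t+r_t^\top a_t\ge-T$. Since $\beta_{T+1,j}\le T$ and $\log U^*\le\sqrt{U^*}$,
$$Z/\kappa\le8T^2\big(T+\sqrt{U^*}\big)\le8T^3+64T^5+U^*/(4T).$$
Lemma 3 at $\bar x$ now gives $U^*/(4T)\le O(T^5)+\|\hat L_T\|_1$. As $\mathbf E|\hat\ell_{ti}|\le2$, we conclude that $\mathbf E[U^*]=O(T^6)$.

The bound on $\mathbf E[Z]$ follows from $\log U^*\le10\gamma+U^*/T^{10}$. Markov's inequality also gives $\Pr[U^*>T^{10}]=O(T^{-4})$.

*Estimation error.* Fix an arm $i$, a sign, and a power of two $n\le2T^{10}$. Omit the index $i$ and write $U_t$ for $U_{t,i+}$. Set
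$$\lambda=\frac1{3\sqrt\gamma},\qquad v_t=\pm\frac{\lambda r_t}{nx_t}\mathbf 1[U_t\le n].$$
The value $v_t$ is determined before $a_t$ is drawn. Since $U_tx_t\ge\beta_t$, we have $|v_t|\le\lambda|r_t|/\beta_t\le1/6$. Define
$$X_t=v_t(a_t-x_t)-2v_t^2a_t(1-x_t)=(a_t-x_t)(v_t-2v_t^2a_t).$$
Then $|X_t|\le1$, $\mathbf E_tX_t=-2v_t^2x_t(1-x_t)$ and $\mathbf E_tX_t^2\le\frac{16}9v_t^2x_t(1-x_t)$. The inequality $e^X\le1+X+X^2$ therefore gives $\mathbf E_te^{X_t}\le1$. By Ville's inequality, with probability at least $1-T^{-6}$, all partial sums of the $X_t$ are at most $6\gamma$.

Let $q_t=\beta_{t+1}/\beta_t$. Since $1\le q_t^2\le5/4$,
$$\sum_t\frac{\alpha_t}{\beta_t^2}=\gamma\sum_t(q_t^2-1)\le\frac54\gamma\sum_t\log q_t^2\le\frac54\gamma^2.$$
On the event above, for every $t$,
$$\sum_{s\le t}v_s(a_s-x_s)\le6\gamma+2\lambda^2\sum_s\frac{\alpha_s}{\beta_s^2}\le7\gamma.$$

Let $\mathcal E$ be the event that this holds for all arms, signs and $n$, and that $U^*\le T^{10}$. A union bound gives $\Pr[\mathcal E^c]=O(T^{-4})$. Given $t$, choose $n$ with $U_t\le n<2U_t$, so that all indicators up to time $t$ equal one. Because $\hat\ell_s-\ell_s=(a_s-x_s)r_s/x_s$, we get
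$$|\hat L_{ti}-L_{ti}|\le7\gamma n/\lambda\le\Lambda U_{t,i+}.$$
Multiplying by $x_i$, summing over $i$, and using (6) completes the proof. ∎

### A.5 Proof of Theorem 1

By Lemma 4 and (2), $\mathbf E[Z]=O(\kappa B)$. Taking expectations in Lemma 3 gives, for each fixed $a^*\in\mathcal A$,
$$\mathbf E\sum_t\ell_t^\top(a_t-a^*)+\kappa\,\mathbf ES_{T+1}(a^*)+\frac\kappa{4\gamma}\sum_t\frac{\mathbf ES_t(x_t)}t\le O(\kappa B).\tag{12}$$
The $S$ terms are nonnegative, so the first assertion follows.

Let $a,b\in\mathcal A$ and $s\le T$. By (6), (7) and $r_s^\top(a-b)\le d\le S_s(a)$,
$$(\hat L_{s-1}+\ell_s)^\top(a-b)=W_s(a)-W_s(b)+r_s^\top(a-b)\le4\kappa S_s(a)-\kappa S_s(b).\tag{13}$$
On $\mathcal E$, this implies
$$L_s^\top(a-b)\le(4\kappa+\Lambda)S_s(a)+(\Lambda-\kappa)S_s(b).\tag{14}$$

Let $a^*$ attain the maximum in $R_T$. We claim that
$$\mathbf EM_t(a_t)\le5\Lambda\,\mathbf E[S_t(x_t)+S_{T+1}(a^*)]+dt\Pr[\mathcal E^c].\tag{15}$$
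We use three facts: $M_t\le dt$; the functions $S_t$ are nonnegative and nondecreasing on $\mathcal X$; and $\mathbf E_tS_t(a_t)=S_t(x_t)$.

If $\kappa=\Lambda$, then (14) gives $M_t(a_t)\le5\Lambda S_t(a_t)$ on $\mathcal E$, and (15) follows.

Now suppose $\kappa=1$ and the environment is oblivious. It suffices to prove (8) for each fixed loss sequence and then average, so assume that the losses are deterministic. Let $b_s$ be optimal for $L_s$. Both $a^*$ and $b_s$ are deterministic, so the expectation of (13) gives
$$L_s^\top(a^*-b_s)\le4\,\mathbf ES_{T+1}(a^*).$$
On $\mathcal E$, (14) gives, for all $s\le t$,
$$L_s^\top(a_t-a^*)\le5\Lambda S_t(a_t)+\Lambda S_{T+1}(a^*).$$
Adding these inequalities, maximizing over $s\le t$, and taking expectations proves (15).

Multiply (15) by $\kappa/(20\Lambda\gamma t)$ and sum over $t$. Since $\sum_t1/t\le2\gamma$, the result is at most the two $S$ terms in (12) plus $O(1)$. This proves (8). ∎

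### A.6 Proof of Corollary 1

By the Cauchy–Schwarz and Jensen inequalities, $B\le\sqrt{d\gamma\,\mathbf E\sum_{i,t}\alpha_{ti}}+d\gamma$. Lemma 2 bounds this expectation by $d+8\min\{Q_2,V_1,R_T+L^*\}$. Solving for $R_T$ gives the first claim.

For the second, let $a^*$ be optimal for $\mu$ and put $N_i=\mathbf E\sum_t|a_{ti}-a_i^*|$. By Lemma 1,
$$\sum_iG_i(\mu)N_i\le\mathbf E\sum_t\mu^\top(a_t-a^*)\le R_T+2mC,\qquad d\gamma\le H\le\frac{dD\gamma}\Delta.$$
Using (3) and the Cauchy–Schwarz inequality,
$$B\le\sum_i\sqrt{\gamma N_i}+d\gamma\le\sqrt{H(R_T+2mC)}+H.$$
Solving $R_T\le C_0B$ proves the claim. ∎

### A.7 Proofs of Lemma 5 and Theorem 2

Let $b$ be optimal for $\bar\ell_{s(t)}$. Since $s(t)\ge t/2$, Lemma 1 gives
$$\frac{M_t(a_t)}t\ge\frac12\bar\ell_{s(t)}^\top(a_t-b)\ge\frac12\sum_{i:\,t\notin\mathcal C_i}\delta_i|a_{ti}-b_i|.$$
Both $b$ and the events $\{t\in\mathcal C_i\}$ are determined before $a_t$ is drawn. Put $A_i=\mathbf E\sum_{t\notin\mathcal C_i}\alpha_{ti}$, which is zero if $\delta_i=\infty$. By (3),
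$$\sum_t\frac{\mathbf EM_t(a_t)}t\ge\frac12\sum_{i:\,\delta_i<\infty}\delta_iA_i.$$
Subadditivity of the square root and Jensen's inequality give
$$\mathbf E\sqrt{\gamma\sum_t\alpha_{ti}}\le\mathbf E\sqrt{\gamma\sum_{t\in\mathcal C_i}\alpha_{ti}}+\sqrt{\gamma A_i}.$$
Lemma 5 now follows from (8) and
$$C_0\sqrt{\gamma A_i}-\frac{\delta_iA_i}{40\Lambda\gamma}\le\frac{10C_0^2\Lambda\gamma^2}{\delta_i}=O\Big(\frac{\gamma^{7/2}}{\delta_i}\Big).$$

For Theorem 2, take $s(t)=t$. Then $\mathcal C_i\subseteq[\tau_i]$, and Lemma 2 gives (9). For a fixed sequence, choose for each arm the better of $\delta_i=\infty$ and $\delta_i=T_i^{-1/2}$. The first choice gives $\tau_i=T$. The second gives $Q_i(\tau_i)\le\tau_i\le T_i$. This proves (10). ∎

### A.8 Proof of Lemma 6

We may assume $kD<d$. For a face of $\mathcal X$ of dimension at least $k+1$, the linear objectives that are constant on it form a subspace of dimension at most $d-k-1$. Its projection onto the $d-k$ coordinates outside $K$ is a proper subspace. Suppose $\mu$ avoids these finitely many subspaces.

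Then the optimal face of each $w\in\mathcal W$ has dimension at most $k$. Its direction space is spanned by at most $k$ of its edges, so at most $kD$ coordinates vary on it. Every other arm has $G_i(w)>0$, because actions optimal for a vector close enough to $w$ are also optimal for $w$. The $(kD+1)$-th smallest margin is therefore positive on $\mathcal W$. It is continuous and $\mathcal W$ is compact, so $\delta(\mu)>0$.

For a matroid, let $g$ be the stated lower bound and assume $g>0$. Every $w'$ at distance less than $g$ from $\mathcal W$ orders the arms outside $K$ strictly as $\mu$ does. For $i\notin K$, let $E_i=\{j\notin K:\mu_j<\mu_i\}$. The exchange property gives two facts:

- If $E_i$ spans $i$, then $i$ is in no base optimal for $w'$.
- If $E_i\cup K$ does not span $i$, then $i$ is in every base optimal for $w'$.

In either case, $G_i\ge g$ on $\mathcal W$. Adding the arms in increasing order of $\mu_i$ shows that the number of arms outside $K$ in neither case is
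$$\mathrm{rank}([d]\setminus K)-\big(\mathrm{rank}([d])-\mathrm{rank}(K)\big)\le k.$$
Including $K$, at most $2k=kD$ arms have margin below $g$. ∎

### A.9 Proof of Theorem 3

Apply Lemma 5 with $\delta_i=\delta/2$ and $s(t)=2^{\lfloor\log_2t\rfloor}$. Let $t_0=32\gamma/\delta^2+4C/\delta$.

By Hoeffding's inequality, with probability at least $1-2T^{-2}$, the average of $\ell'_1,\dots,\ell'_s$ is within $\delta/4$ of $\mu$ in every coordinate, for all $s\in[t_0,T]$. Corruption moves this average by at most $C/s\le\delta/4$. On this event, $\bar\ell_s$ is within $\delta/2$ of some $w\in\mathcal W$. By the Lipschitz property,
$$J_s:=\{i:G_i(\bar\ell_s)<\delta/2\}\subseteq\{i:G_i(w)<\delta\},$$
so $|J_s|\le kD$.

Fewer than $2t_0$ rounds have $s(t)<t_0$. Group the other rounds by the value of $s(t)$. Each group has at most $s$ rounds, and each action uses at most $\min\{kD,m\}$ arms of $J_s$. Since $\alpha_{ti}\le a_{ti}$, the Cauchy–Schwarz inequality gives
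$$\sum_i\sqrt{\sum_{t\in\mathcal C_i}\alpha_{ti}}\le\sqrt{2dmt_0}+\sum_s\sqrt{kD\min\{kD,m\}\,s},$$
where $s$ ranges over powers of two in $[t_0,T]$. The last sum is $O(\sqrt{kD\min\{kD,m\}T})$. Off the event, the left side is at most $d\sqrt T$, which contributes $O(1)$ in expectation. Substituting into Lemma 5 and using $m\le d$ and $\delta\le1$ completes the proof. ∎

### A.10 Proof of Theorem 4

In each case we construct a box $\Omega\subset\mathbb R^{d-k}$ of positive volume and an integer $N$, both independent of $T$. For each large $T$ and each $\omega\in\Omega$, we give $N$ environments with means $\omega+v_1,\dots,\omega+v_N$, where the shifts do not depend on $\omega$. At least one of these environments forces regret $\theta\sqrt T$.

This suffices. For some index $n$, the $n$-th environment forces that regret on a subset of $\Omega$ of measure at least $\mathrm{vol}(\Omega)/N$. Its translate by $v_n$ is a subset of $[0,1]^{d-k}$ on which $R_T^{\sup}\ge\theta\sqrt T$. The means that belong to infinitely many of these translates form a set of measure at least $\mathrm{vol}(\Omega)/N$.

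*Case 1.* Let $[a,b]$ be an edge with $\|a-b\|_1=D$. Choose $i_0$ with $a_{i_0}\ne b_{i_0}$, and set $K=\{i_0\}$. By size-invariance, adding a multiple of $\mathbf 1$ to an objective does not change its optimal actions. Hence some $w^0\in(1/4,3/4)^d$ has exactly $a$ and $b$ as optimal actions.

Let $\Omega$ be a small box around $(w^0_i)_{i\ne i_0}$. Extend $\omega\in\Omega$ to the unique $w\in\mathbb R^d$ with $w^\top(a-b)=0$. If $\Omega$ is small enough, then $w\in(1/4,3/4)^d$ and both $a$ and $b$ are optimal for $w$.

Let $v$ be $a-b$ with coordinate $i_0$ set to zero. Take $\ell_t=w+\sigma_tv/4$, where the $\sigma_t$ are i.i.d. signs with mean $+\varepsilon$ or $-\varepsilon$, and $\varepsilon=1/(4\sqrt T)$. These are the $N=2$ environments. The function $f(x)=v^\top(x-b)$ takes values in $[0,D-1]$ on $\mathcal A$. Comparing with $b$ and with $a$, respectively, the two regrets are at least
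$$\frac\varepsilon4\,\mathbf E_+\sum_tf(a_t)\qquad\text{and}\qquad\frac\varepsilon4\,\mathbf E_-\sum_t\big(D-1-f(a_t)\big).$$
The laws of the two sign sequences have KL divergence at most $4\varepsilon^2T=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. The regrets therefore sum to at least $\varepsilon(D-1)T/8$, and one of them is at least $(D-1)\sqrt T/64$.

*Case 2.* Let $\Omega=[0,1/(2m)]^{d-k}$, and let $\xi_{tn}$ be independent Bernoulli variables, one for each round $t$ and action $n$. Each stochastic arm $i$ of action $n$ has loss $\omega_i+\xi_{tn}/2$. Its adversarial arm has loss $1/2-\sum_i\omega_i$, where the sum is over the stochastic arms of that action.

Action $n$ then has loss $1/2+(m-1)\xi_{tn}/2$, and for fixed $\omega$ its feedback is equivalent to $\xi_{tn}$. The problem is thus a $k$-armed Bernoulli bandit scaled by $(m-1)/2$.

Consider the $N=k$ environments in which one Bernoulli mean is $\frac12-\frac14\sqrt{k/T}$ and the others are $\frac12$. For $T\ge k$, every bandit algorithm has regret at least $\sqrt{kT}/20$ in one of them [3, Theorem 5.1 and its proof]. After scaling, the regret is at least $(m-1)\sqrt{kT}/40$. ∎
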